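# The Approximability of the Most Favorable Hypothesis in Decentralized Detection with Capacity Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of $s$ sensors whose privacy mappings must hide every private hypothesis in an uncertainty set. For contamination sets, Sun and Tay certify privacy through an explicit most favorable hypothesis (MFH), the one that is easiest to detect, and they leave open the extension to 2-alternating capacities. We determine, up to polylogarithmic factors, how far this extension can go in polynomial time when the alphabets are part of the input and the observations may be dependent.

Suppose that each sensor randomizes among at most $k$ deterministic rules. Let $\Lambda=1$ for $k=1$, $\Lambda=\sqrt s$ for $k=2$, and $\Lambda=s\sqrt k$ for $k\ge3$. For all fixed $s,k$ with $\Lambda$ large enough, we prove that it is NP-hard to tell whether the MFH has detection error $O(1/\log\Lambda)$ or $1/2-O(\log^3\Lambda/\Lambda)$. Conversely, for arbitrary 2-alternating capacities on finite alphabets, a randomized polynomial-time algorithm approximates the advantage of the MFH over guessing within a factor $O(\Lambda\sqrt{\log(2\Lambda/\eta)})$ and an additive error $\eta$.

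## I. Introduction

A sensor network that reports to a service provider usually reveals more than its owner intends. In decentralized detection [2], sensor $t$ observes $X_t$ and transmits $Z_t$, and a fusion center uses the messages to decide a public hypothesis. The same messages may let it decide a private hypothesis $G$. Since the owner can seldom describe $G$ exactly, it is natural to protect all hypotheses in an uncertainty set.

Sun and Tay [1] formulated this problem for Huber's contamination sets [3]. They replace information privacy [4] with a sufficient condition: every hypothesis in the set must have a large average of Type I and Type II errors. This needs to be checked only for a *most favorable hypothesis* (MFH). After enlarging the set by moving the contamination to the messages, they obtain an MFH in closed form [1, Theorem 2]. Their design algorithm returns mappings in which each sensor randomizes between at most two deterministic rules [1, Proposition 2].

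The MFH is modeled on the least favorable distributions of robust testing, whose theory extends to all 2-alternating capacities [5]. The corresponding extension of robust privacy is left as future work in [1, Remark 1]. In this paper, we show that any efficient extension of the MFH method must lose a factor that grows with the number of randomizing sensors, and we identify that factor up to logarithms.

### A. Related Work

Information privacy for specified private hypotheses in sensor networks is studied in [6], [7], and privacy over a class of distributions is the subject of the Pufferfish framework [8]. Choosing optimal sensor rules is NP-hard even without privacy [9]. In our problem the rules are given, and only their privacy is to be evaluated.

Hardness is also known for verifying differential privacy of programs [10] and for exactly computing the total variation distance between product distributions [11]. Those results concern succinct descriptions of exponentially large distributions. Our distributions are listed in full, and the difficulty lies in the search over the uncertainty set. A gap of order $\sqrt s$ in estimating the distance between two product distributions from their marginal distances is shown in [12]. It limits one kind of formula, whereas our lower bound applies to all efficient algorithms.

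For deterministic mappings and equal capacities, finding an MFH is a symmetric submodular maximization problem, for which a factor of two is achievable [13]. Randomized mappings destroy this structure. The problem then becomes the maximization of an $\ell_1$ norm over a convex set. General methods for this lose roughly the square root of the dimension [14], and the dimension here is exponential in $s$. We know of no earlier bounds for capacity sets observed through locally randomized mappings.

Our lower bound starts from Chan's theorem [15]. It distributes a constraint among the sensors by additive secret sharing, in the manner of private simultaneous messages protocols [16]. Such protocols were recently used to construct secure distributed tests [17]. Their security guarantee does not suffice here, because the MFH may depend on the shares. Our upper bound uses the interpolation proof of the Sudakov–Fernique inequality [18], [19], and clipped Gaussian rounding as in [20].

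### B. Our Contributions

1. We prove an NP-hardness gap of order $\Lambda/\log^3\Lambda$ for the advantage of the MFH. It holds for explicitly listed capacities, with dependent observations and growing alphabets. For two-rule mappings, the gap is of order $\sqrt s/\log^3s$.
2. We give an algorithm for all 2-alternating capacities whose approximation factor does not depend on the alphabets. At a fixed additive error, it matches the lower bound up to polylogarithmic factors. In particular, allowing a third rule raises the threshold from about $\sqrt s$ to about $s$.

Section II sets up the problem and Section III states the two bounds. Section IV constructs the hard instances, and Section V concludes. The remaining proofs are in the appendices.

*Notations:* We write $[k]=\{1,\dots,k\}$, and $\log$ has base two. For a channel $Q$, the law of the output given input $\mathbf x$ is $Q_{\mathbf x}$, and its law under an input distribution $P$ is $PQ$. For a function $\sigma$ of the output, $Q\sigma(\mathbf x)$ is its mean under $Q_{\mathbf x}$. A *test* is such a function with values in $[-1,1]$. All constants in $O(\cdot)$ are absolute.

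## II. Problem Formulation

Sensor $t\in[s]$ has finite observation and message alphabets, and $\Omega$ denotes the set of observation vectors. A privacy mapping is a channel
$$Q(\mathbf z\mid\mathbf x)=\prod_{t=1}^s q_t(z_t\mid x_t).$$
Let $\mathcal Q_k$ be the set of mappings in which each $q_t$ is a convex combination of at most $k$ deterministic rules. As in [1], the weights may depend on the sensor but not on its observation. A mapping is specified by the tables of its rules and their rational weights. We do not impose the positivity conditions of [1] on observations or messages.

### A. Uncertainty Set

**Definition 1.** A *2-alternating capacity* is a nondecreasing set function $v$ on $\Omega$ with $v(\emptyset)=0$, $v(\Omega)=1$ and
$$v(B\cup B')+v(B\cap B')\le v(B)+v(B').$$
Let $\mathcal P(v)$ be the set of distributions $P$ with $P(B)\le v(B)$ for all $B$. The uncertainty set $\mathcal G(v_0,v_1)$ consists of the binary hypotheses $G$ with $p_{X\mid G}(\cdot\mid g)\in\mathcal P(v_g)$ for $g=0,1$.

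We use the following standard fact [5], [21]. For $w\in\mathbb R^\Omega$ and any $\theta_0\le\min w$,
$$\max_{P\in\mathcal P(v)}\langle P,w\rangle=\theta_0+\int_{\theta_0}^\infty v(\{w>\theta\})\,d\theta. \tag{1}$$
A maximizer is found by the *greedy rule*: list $\Omega$ in decreasing order of $w$, and give each point the increment of $v$ along the list.

A random nonempty set $\Gamma\subset\Omega$ defines the *random-set capacity* $v(B)=\mathbb P(\Gamma\cap B\ne\emptyset)$, which is 2-alternating. For this capacity, (1) equals $\mathbb E\max_{\mathbf x\in\Gamma}w(\mathbf x)$. Contamination at level $\delta$ is the case where $\Gamma=\Omega$ with probability $\delta$, and otherwise $\Gamma$ is one point drawn from the nominal distribution.

### B. Most Favorable Hypothesis

Let $R_G$ be the smallest average of the Type I and Type II errors for detecting $G$ from the messages. If $G$ has conditional laws $P_0,P_1$, its *advantage* is
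$$1-2R_G=\|P_1Q-P_0Q\|_{TV}.$$

**Definition 2.** An MFH is a member of $\mathcal G(v_0,v_1)$ with the largest advantage. We denote this advantage by $A$.

The privacy condition $\min_G R_G\ge\theta$ of [1] thus reads $A\le1-2\theta$. For contamination sets, $A$ can be computed exactly by trying the $|\Omega|^2$ pairs of extreme points. If $v_0=v_1$ is the capacity of a random set $\Gamma$, then (1) gives
$$A=\frac12\max_{\text{tests }\sigma}\mathbb E\Big[\max_{\mathbf x\in\Gamma}Q\sigma(\mathbf x)-\min_{\mathbf x\in\Gamma}Q\sigma(\mathbf x)\Big]. \tag{2}$$

## III. Approximation Bounds for the MFH

Throughout, let
$$\Lambda=\begin{cases}1,&k=1,\\ \sqrt s,&k=2,\\ s\sqrt k,&k\ge3.\end{cases}$$

### A. Lower Bound

**Theorem 1.** There are absolute constants $C,\Lambda_0$ such that the following holds for every fixed $s,k$ with $\Lambda\ge\Lambda_0$. The input consists of finite alphabets, a mapping $Q\in\mathcal Q_k$, and a random-set capacity $v_0=v_1$ given as a list of sets with rational probabilities. It is NP-hard to distinguish
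$$A\ge1-\frac1{\log\Lambda}\qquad\text{from}\qquad A\le\frac{C\log^3\Lambda}{\Lambda}.$$

*Proof:* See Section IV. ∎

The MFH formula in [1] serves as an efficiently computable lower bound on $\min_GR_G$. Theorem 1 limits every bound of this kind, however it is derived.

**Corollary 1.** Fix $s,k$ as in Theorem 1 and suppose that $\mathrm P\ne\mathrm{NP}$. Let $L$ be computable in polynomial time, with $L\le\min_GR_G$ on all inputs of that theorem. Then on some input,
$$\min_GR_G\ge\frac12-\frac{C\log^3\Lambda}{2\Lambda}\qquad\text{while}\qquad L\le\frac1{2\log\Lambda}.$$

*Proof:* Otherwise, comparing $L$ with $1/(2\log\Lambda)$ would separate the two cases of Theorem 1. ∎

*Remark 1.* The hard sets can be placed inside contamination sets. Take $P^\circ\in\mathcal P(v_0)$ and a rational $\delta\in(0,1)$. The class $(1-\delta)P^\circ+\delta\mathcal P(v_0)$ again comes from a random set, and its MFH has advantage $\delta A$. The formula of [1] bounds this advantage by $\delta$. It is therefore NP-hard to tell whether that bound is nearly exact or too large by a factor of order $\Lambda/\log^3\Lambda$.

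*Remark 2.* Theorem 1 concerns the error condition through which the MFH is defined. Pointwise information privacy over all priors of $G$ is the condition $P_gQ(\mathbf z)\le e^\epsilon P_{1-g}Q(\mathbf z)$ for all $g,\mathbf z,P_0,P_1$. The greedy rule checks this exactly. For capacity sets, the relaxation used in [1] is thus harder to verify than the constraint it replaces, unless $\mathrm P=\mathrm{NP}$.

### B. Upper Bound

If $k\le2$, let $\nu_t\le1/2$ be the smaller weight at sensor $t$, with $\nu_t=0$ for a single rule. Put
$$\beta_t=\begin{cases}1/\max\{2,\,4s\nu_t\},&k\le2,\\ 1/(2s),&k\ge3.\end{cases}$$

**Algorithm 1** (input: $Q$, $v_0$, $v_1$ and $\eta\in(0,1)$).

1. Set $u=\sqrt{2\ln(81\Lambda/\eta)}$.
2. Draw a centered Gaussian vector $\zeta$, indexed by message vectors, with
$$\mathbb E[\zeta(\mathbf z)\zeta(\mathbf z')]=\prod_t\big(1-\beta_t+\beta_t\mathbf 1\{z_t=z'_t\}\big).$$
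3. Let $\sigma$ be $\zeta/u$ clipped to $[-1,1]$.
4. By the greedy rule, find $\hat P_1\in\mathcal P(v_1)$ maximizing $\langle P,Q\sigma\rangle$ and $\hat P_0\in\mathcal P(v_0)$ minimizing it. Return the hypothesis with these conditional laws.

The algorithm evaluates the capacities at most $2|\Omega|$ times. Its number of arithmetic operations and Gaussian draws is polynomial in the size of the table of $Q$.

**Theorem 2.** For all $s,k$, every $Q\in\mathcal Q_k$ and all 2-alternating capacities $v_0,v_1$, the advantage $\hat A$ of the hypothesis returned by Algorithm 1 satisfies
$$\mathbb E\hat A\ge\frac{A-\eta}{41\,\Lambda\sqrt{2\ln(81\Lambda/\eta)}}.$$

*Proof:* See Appendix A. ∎

To compare the theorems, take $\eta=1/4$ and $a_*=1/(328\Lambda u)$. If $A\ge1/2$, then $\mathbb E\hat A\ge2a_*$, so $\hat A>a_*$ with probability at least $a_*$. If $A\le a_*$, this never happens. Repeated runs therefore distinguish $A\ge1/2$ from $A\le a_*$, where $a_*$ has order $1/(\Lambda\sqrt{\log2\Lambda})$. By Theorem 1, the same task is NP-hard once $a_*$ is raised to $C\log^3\Lambda/\Lambda$.

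## IV. Construction of Hard Instances

### A. The Underlying Constraint Problem

Let $r\ge2$ and $K=2^r$. Index $K$ positions by $\ell=(\ell_1,\dots,\ell_r)\in\mathbb F_2^r$, and set $\ell_0=1$. For $a=(a_0,\dots,a_r)\in\mathbb F_2^{r+1}$, let
$$c_a(\ell)=\sum_{h=0}^ra_h\ell_h.$$
These $2K$ words form a proper subgroup $\mathcal C$ of $\mathbb F_2^K$. Any two coordinates of a uniform word of $\mathcal C$ are independent and uniform.

An instance is an explicitly listed distribution of constraints $(\xi,b)\in\mathbb Z_n^K\times\mathbb F_2^K$. An assignment is a family of maps $f_\ell:\mathbb Z_n\to\mathbb F_2$, one for each position. It satisfies $(\xi,b)$ if $(f_\ell(\xi_\ell)+b_\ell)_\ell\in\mathcal C$.

Chan's theorem [15, Theorem 1.1] applies to every such balanced pairwise independent subgroup. For fixed $K$ and fixed $\varepsilon>0$, it states that the following cases are NP-hard to distinguish:

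- **YES:** some assignment satisfies the constraint with probability at least $1-\varepsilon$.
- **NO:** every assignment satisfies it with probability at most $|\mathcal C|2^{-K}+\varepsilon$.

We take $\varepsilon=2^{-K}$. We also add an independent uniform word of $\mathcal C$ to $b$, which changes neither case.

**Proposition 1.** Consider a NO instance. For each $a\in\mathbb F_2^{r+1}$, let $\theta^a=(\theta^a_\ell)_\ell$ be a random family of maps $\mathbb Z_n\to[-1,1]$. Suppose that each $\theta^a$, taken separately, is independent of $(\xi,b)$. Then
$$\mathbb E\max_a\Big|\frac1K\sum_\ell(-1)^{b_\ell}\theta^a_\ell(\xi_\ell)\Big|\le\sqrt{\frac{2\ln(8K)}K}.$$

*Proof:* Adding a fixed vector to an assignment gives another assignment. Hence $(f_\ell(\xi_\ell)+b_\ell)_\ell$ lies in each coset of $\mathcal C$ with probability at most $|\mathcal C|2^{-K}+\varepsilon$. It is uniform within each coset, so each of its values has probability at most $2\cdot2^{-K}$.

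Let $O_a$ be the average inside the absolute value. For deterministic $\theta^a$ with values $\pm1$, we obtain
$$\mathbb Ee^{\lambda O_a}\le2e^{\lambda^2/(2K)}\qquad\text{for all real }\lambda.$$
Convexity and independence extend this to the given $\theta^a$. Summing over the $4K$ variables $\pm O_a$ and using Jensen's inequality gives
$$\mathbb E\max_a|O_a|\le\frac{\ln(8K)}\lambda+\frac\lambda{2K}\qquad(\lambda>0).$$
Minimizing over $\lambda$ finishes the proof. ∎

From now on, let $M=\lceil2\log\Lambda\rceil$, so that $2^{-M/2}\le1/\Lambda$. We take $\Lambda_0$ large enough for the estimates below.

### B. Small Number of Sensors

Suppose that $s<M^2$. Since $\Lambda$ is large, this forces $k\ge3$ and $\Lambda^2/M^4<k\le\Lambda^2$. Let $K$ be the largest power of two not exceeding $k$.

Sensor 1 observes a constraint $(\xi,b)$ and sends $(\ell,\xi_\ell,b_\ell)$ for a uniform $\ell$. The other sensors have trivial alphabets. Draw $(\xi,b)$ from the instance, and let
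$$\Gamma=\{(\xi,b+c):c\in\mathcal C\}.$$

In the YES case, use the test $(-1)^{f_\ell(\xi_\ell)+b_\ell}$. Since $\mathcal C$ contains the all-one word, $Q\sigma$ takes both values $\pm1$ on $\Gamma$ whenever the constraint is satisfied. By (2), $A\ge1-2^{-K}\ge1-1/M$.

In the NO case, write any test as $\sigma^+_\ell(\xi_\ell)+(-1)^{b_\ell}\sigma^-_\ell(\xi_\ell)$, with $|\sigma_\ell^\pm|\le1$. The contribution of $\sigma^+$ is constant on $\Gamma$. Proposition 1 with $\theta^a_\ell=(-1)^{c_a(\ell)}\sigma^-_\ell$ gives
$$A\le\sqrt{2\ln(8K)/K}=O(M^{5/2}/\Lambda).$$
This proves Theorem 1 when $s<M^2$.

### C. Large Number of Sensors

Suppose now that $s\ge M^2$. We arrange for the messages jointly to reveal one position of a constraint. Moving within $\Gamma$ will add a word of $\mathcal C$ to the constraint by altering shares whose locations are hidden from the fusion center.

Put
$$r=3M,\qquad K=2^r,\qquad \mu=\frac{4r\lceil\ln r\rceil}{s}\le\frac12.$$
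Sensors $1,\dots,r$ are *position sensors*. Split the others into groups $T_0,\dots,T_r$, each of size at least $s/(2r)$.

*States and pointers.* Each sensor has a random state $\omega_t$, independently of the others. The state determines the law of a *pointer* $j_t\in[k]$ and a set of *marked* pointer values.

- A position sensor has a trivial state. Its pointer is uniform on $\{1,2\}$, and no value is marked.
- If $k=2$, any other sensor has a uniform pointer. Its state marks both values with probability $\mu$, and otherwise marks neither.
- If $k\ge3$, the state of any other sensor is a uniform permutation of $[k]$. The pointer equals each of $\omega_t(1),\omega_t(2)$ with probability $(1-\mu)/2$. The remaining values are marked, and each has probability $\mu/(k-2)$.

Given the states, the pointers are independent and no pointer value has probability above $1/2$. Averaged over the states, each sensor in a group has a marked pointer with probability $\mu$, independently of the others.

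*Observations and messages.* Let $Y=\mathbb Z_n\times\mathbb F_2$. Consider arrays $S$ with entries $S(t,i)\in Y$, rows $t\in[s]$ and columns $i\in[k]^s$. *Slice $p$* of row $t$ consists of the cells $(t,i)$ with $i_t=p$.

Sensor $t$ observes $\omega_t$ and row $t$, so we write $\mathbf x=(\omega,S)$. It draws its pointer $j_t$, and sends $j_t$ together with slice $j_t$ of its row. This mapping lies in $\mathcal Q_k$. Indeed, when $\omega_t$ is a permutation, the $m$-th deterministic rule uses the pointer $\omega_t(m)$, and its weight does not depend on the observation.

Given the pointer vector $j$, call the transmitted cells *visible* and the others *hidden*. Column $j$ is entirely visible, and every other column has a hidden cell. We call the sum of column $j$ the *secret* $y=(y_1,y_2)\in Y$ of the message vector.

*The random set.* Let $\ell(i)=(i_1,\dots,i_r)\bmod2$. Draw $(\xi,b)$ and $\omega$ independently. Then draw $S$ uniformly subject to
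$$\sum_tS(t,i)=(\xi_{\ell(i)},b_{\ell(i)})\qquad\text{for every column }i. \tag{3}$$

Say that column $i$ *hits* group $h$ if $i_t$ is marked for some $t\in T_h$. Define a map $\Theta_h$ on observations as follows. In each column $i$ that hits group $h$, take the first such $t$ and add $(0,\ell_h(i))$ to $S(t,i)$. Given $\omega$, this is a fixed translation of the marked slices of group $h$. Put
$$\mathbf x^a=\Theta_0^{a_0}\cdots\Theta_r^{a_r}\mathbf x,\qquad\Gamma=\{\mathbf x^a:a\in\mathbb F_2^{r+1}\}.$$

Given $(\xi,b,\omega)$, the array in $\mathbf x^a$ is uniform among the arrays whose column sums are
$$\Big(\xi_{\ell(i)},\ b_{\ell(i)}+\sum_{h:\ i\text{ hits }h}a_h\ell_h(i)\Big). \tag{4}$$
In particular, any $s-1$ of its rows are uniform and independent of $(\xi,b,\omega)$.

There are $(2n)^{sk^s}$ arrays. For fixed $s,k$, the whole instance can therefore be listed in polynomial time.

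### D. Analysis of the Construction

We need two estimates. The first shows that, after averaging over the pointers, any test is close to a combination of functions that know the secret but ignore one sensor's slice.

Let $\mathcal Z_{j,y}$ be the set of message vectors with pointers $j$ and secret $y$, with the uniform measure. Let $\mathsf E_t$ act on each $\mathcal Z_{j,y}$ as conditional expectation given the slices of all sensors other than $t$. Put $\mathsf E=s^{-1}\sum_t\mathsf E_t$.

**Proposition 2.** Fix $\omega$, and let $S$ be uniform among the arrays with any prescribed column sums. For every test $\sigma$,
$$\mathbb E\big|Q(I-\mathsf E)^M\sigma(\omega,S)\big|^2\le2s\,2^{-s/2}+(2M/s)^{2M}.$$

*Proof:* See Appendix B. ∎

The second estimate shows that the alterations are hard to notice without the secret. In the *free model*, $\omega$ has the law above and $S$ is an independent uniform array, with no condition (3). Let $\kappa=\mu/2$ if $k=2$, and $\kappa=\mu^2/(k-2)$ if $k\ge3$. In both cases,
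$$(r+1)\kappa=O(M^4/\Lambda^2). \tag{5}$$

**Proposition 3.** In the free model, every real function $\varphi$ of the messages satisfies
$$\mathbb E\max_a|Q\varphi(\mathbf x^a)-Q\varphi(\mathbf x)|\le\|\varphi\|_2\sum_{d=1}^{r+1}\big(8(r+1)\kappa\big)^{d/2},$$
where $\|\varphi\|_2$ is taken under the law of the messages in that model.

*Proof:* See Appendix C. ∎

We now complete the proof of Theorem 1.

*YES case.* Use the test $\sigma=(-1)^{f_{\ell(j)}(y_1)+y_2}$. If the constraint is satisfied, there is an $a$ with $f_\ell(\xi_\ell)+b_\ell=c_a(\ell)$ for all $\ell$. Let $a'$ be $a$ with $a_0$ flipped. By (4), whenever $j$ hits every group, the test equals $1$ on input $\mathbf x^a$ and $-1$ on input $\mathbf x^{a'}$.

A given group is missed with probability at most $e^{-\mu s/(2r)}\le r^{-2}$. Hence (2) gives
$$A\ge1-2^{-K}-\frac{2(r+1)}{r^2}\ge1-\frac1M.$$

*NO case.* Fix a test $\sigma$, and let $\rho=\sum_{m=0}^{M-1}(I-\mathsf E)^m\sigma$. Then
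$$\sigma=(I-\mathsf E)^M\sigma+\frac1s\sum_t\mathsf E_t\rho. \tag{6}$$
The expectation in (2) is a seminorm in $\sigma$, so we may treat the terms separately.

Since $s\ge M^2$, the bound in Proposition 2 is at most $2^{-4M}$. Applying it to each of the $2K$ points $\mathbf x^a$ gives
$$\mathbb E\max_a\big|Q(I-\mathsf E)^M\sigma(\mathbf x^a)\big|\le\sqrt{2K\,2^{-4M}}\le\frac{\sqrt2}\Lambda. \tag{7}$$

Now fix $t$. Write $\mathsf E_t\rho=\tau(j,y,\mathbf z_{-t})$, where $\mathbf z_{-t}$ denotes the slices sent by the other sensors. These slices are uniform under the uniform measure on $\mathcal Z_{j,y}$.

The operator $I-\mathsf E$ has norm at most $2$ on bounded functions. It has norm at most $1$ on $L^2(\mathcal Z_{j,y})$, being an average of orthogonal projections. Therefore
$$|\tau|\le2^M,\qquad\|\tau(j,y,\cdot)\|_2\le M\quad\text{for all }j,y.$$
Decompose
$$\tau(j,y,\mathbf z_{-t})=\tau^+(j,y_1,\mathbf z_{-t})+(-1)^{y_2}\tau^-(j,y_1,\mathbf z_{-t}).$$
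Both $\tau^+$ and $\tau^-$ satisfy the same two bounds.

Consider first the term containing $\tau^-$. The position $\ell(j)$ is uniform. By (4), this term contributes to $Q\mathsf E_t\rho(\mathbf x^a)$ a quantity of the form
$$\frac{2^M}K\sum_\ell(-1)^{b_\ell}\theta^a_\ell(\xi_\ell),\qquad|\theta^a_\ell|\le1.$$
The family $\theta^a$ is determined by $\omega$ and the rows of $\mathbf x^a$ other than $t$, so it is independent of $(\xi,b)$. By Proposition 1, the expected maximum over $a$ of the absolute contribution is at most
$$2^M\sqrt{2\ln(8K)/K}=O(\sqrt M/\Lambda). \tag{8}$$

For the term $\tau^+$, condition on $\xi$ and define
$$\varphi(\mathbf z)=\tau^+(j,\xi_{\ell(j)},\mathbf z_{-t}).$$
The contribution is $Q\varphi(\mathbf x^a)$, which does not depend on row $t$. Each $\Theta_h$ translates the rows by amounts that depend only on $\omega$. Hence the joint law of $(Q\varphi(\mathbf x^a))_a$ is the same as in the free model, where $\|\varphi\|_2\le M$. Proposition 3 and (5) give
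$$\mathbb E\max_a|Q\varphi(\mathbf x^a)-Q\varphi(\mathbf x)|=O(M^3/\Lambda). \tag{9}$$

Combining (2) with (6)–(9) yields $A=O(M^3/\Lambda)$. This completes the proof of Theorem 1. ∎

## V. Conclusion

We have determined, up to polylogarithmic factors and at a fixed additive error, how well the MFH of a capacity uncertainty set can be approximated in polynomial time. The factor is constant for deterministic sensors, about $\sqrt s$ for two rules per sensor, and about $s\sqrt k$ for $k\ge3$ rules. Unless $\mathrm P=\mathrm{NP}$, an efficient extension of the MFH certificate must sometimes fail to certify mappings under which every private hypothesis is almost undetectable.

Our hard instances use dependent observations and very large alphabets. We do not know the threshold for conditionally independent observations, or for bounded alphabets with a growing number of sensors. The exact logarithmic factors also remain open.

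## Appendix A: Proof of Theorem 2

Let $U=Q\zeta$, a centered Gaussian vector indexed by $\Omega$.

**Step 1: the increments of $U$.** We show that for all $\mathbf x,\mathbf x'$,
$$\|Q_{\mathbf x}-Q_{\mathbf x'}\|_1\le16\Lambda\sqrt{\mathbb E(U_{\mathbf x}-U_{\mathbf x'})^2}. \tag{10}$$

Put $\Delta_t=q_t(\cdot\mid x_t)-q_t(\cdot\mid x'_t)$ and $D=\sum_t\beta_t\|\Delta_t\|_2^2$. Define the vectors
$$m_t=\big(\sqrt{1-\beta_t},\ \sqrt{\beta_t}\,q_t(\cdot\mid x_t)\big),$$
and define $m'_t$ in the same way from $x'_t$. Then $\mathbb E[U_{\mathbf x}U_{\mathbf x'}]=\prod_t\langle m_t,m'_t\rangle$.

We have $1-1/(2s)\le\|m_t\|_2^2\le1$. For $k\le2$, this uses $1-\|q_t(\cdot\mid x_t)\|_2^2\le2\nu_t$. Hence $\prod_t\|m_t\|_2^2\ge1/2$, and likewise for $m'_t$.

Let $\alpha_t$ be the angle between $m_t$ and $m'_t$. Keeping only the terms of Lagrange's identity that involve the first coordinate gives
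$$\sin^2\alpha_t\ge(1-\beta_t)\beta_t\|\Delta_t\|_2^2\ge\tfrac12\beta_t\|\Delta_t\|_2^2.$$
It follows that
$$\mathbb E(U_{\mathbf x}-U_{\mathbf x'})^2\ge1-\prod_t\cos\alpha_t\ge1-e^{-D/4}\ge\tfrac15\min\{1,D\}. \tag{11}$$

We next bound the left side of (10).

- If $k\ge3$, each $\Delta_t$ has at most $2k$ nonzero entries. So the distance is at most
$$\sum_t\|\Delta_t\|_1\le\Big(2ks\sum_t\|\Delta_t\|_2^2\Big)^{1/2}=2\Lambda\sqrt D.$$
- If $k=2$, the sensors with $\nu_t\le1/(2s)$ have $\beta_t=1/2$. By the same argument, they contribute at most $\sqrt{8sD}$. At any other sensor, every positive transition probability is at least $\nu_t$, so
$$\sum_z\Big(\sqrt{q_t(z\mid x_t)}-\sqrt{q_t(z\mid x'_t)}\Big)^2\le\frac{\|\Delta_t\|_2^2}{\nu_t}=4s\beta_t\|\Delta_t\|_2^2.$$
This squared Hellinger distance is subadditive over products, and the $\ell_1$ distance is at most twice its square root. These sensors therefore contribute at most $4\sqrt{sD}$.
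- If $k=1$, then $D\ge1$ whenever $Q_{\mathbf x}\ne Q_{\mathbf x'}$.

Since the distance never exceeds $2$, it is at most $7\Lambda\min\{1,\sqrt D\}$ in all cases. Together with (11), this proves (10).

**Step 2: Gaussian comparison.** Call $\Psi:\mathbb R^\Omega\to\mathbb R$ *admissible* if it is Lipschitz, is unchanged by adding a constant vector, and is submodular:
$$\Psi(w\vee w')+\Psi(w\wedge w')\le\Psi(w)+\Psi(w').$$
Let $V$ be a centered Gaussian vector such that
$$e_{\mathbf x\mathbf x'}:=\mathbb E(U_{\mathbf x}-U_{\mathbf x'})^2-\mathbb E(V_{\mathbf x}-V_{\mathbf x'})^2\ge0\qquad\text{for all }\mathbf x,\mathbf x'.$$
We claim that $\mathbb E\Psi(V)\le\mathbb E\Psi(U)$ for every admissible $\Psi$.

By convolution with a narrow Gaussian, we may assume that $\Psi$ is smooth with bounded second derivatives. Its Hessian has nonpositive off-diagonal entries and zero row sums. Take $U,V$ independent, and let $W_\theta=\sqrt\theta\,U+\sqrt{1-\theta}\,V$. Gaussian integration by parts gives
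$$\frac d{d\theta}\mathbb E\Psi(W_\theta)=-\frac14\sum_{\mathbf x\ne\mathbf x'}e_{\mathbf x\mathbf x'}\,\mathbb E\,\partial_{\mathbf x}\partial_{\mathbf x'}\Psi(W_\theta)\ge0,$$
which proves the claim.

**Step 3: clipping.** Let $\mathcal B=\mathcal P(v_1)-\mathcal P(v_0)$, and put
$$\bar A=\mathbb E\hat A,\qquad\bar p=\mathbb E[\hat P_1-\hat P_0]\in\mathcal B.$$
Choose $p^*\in\mathcal B$ and a test $\sigma^*$ with $\langle p^*,Q\sigma^*\rangle=2A$. Let $d=p^*-\bar p$. Since $\|\bar pQ\|_1\le2\bar A$, we have
$$\langle d,Q\sigma^*\rangle\ge2(A-\bar A),\qquad\|d\|_1\le4.$$

Define
$$\Psi_0(w)=\max_{p\in\mathcal B}\langle p-\bar p,w\rangle,\qquad\Psi(w)=\inf_{w'}\Big\{\Psi_0(w')+\sum_{\mathbf x}|d_{\mathbf x}|\,|w_{\mathbf x}-w'_{\mathbf x}|\Big\}.$$
By (1) and the 2-alternating property, $\Psi_0$ is admissible. The expression in braces is jointly submodular in $(w,w')$, and partial minimization preserves submodularity. The Lipschitz property and invariance under constants also pass to $\Psi$, so $\Psi$ is admissible. Moreover, $\Psi_0(w')\ge\max\{0,\langle d,w'\rangle\}$ implies
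$$\Psi(w)\ge\max\{0,\langle d,w\rangle\}.$$

Let $\gamma$ be standard normal, and put $V=\gamma\,Q\sigma^*/(16\Lambda)$. By (10), Step 2 applies and gives
$$\mathbb E\Psi(U)\ge\mathbb E\Psi(V)\ge\frac{A-\bar A}{8\sqrt{2\pi}\,\Lambda}. \tag{12}$$

For an upper bound, take $w'=uQ\sigma$, where $\sigma$ is the test in Algorithm 1. Since $\mathbb E\sigma=0$,
$$\mathbb E\Psi_0(Q\sigma)=\mathbb E\langle\hat P_1-\hat P_0,Q\sigma\rangle\le2\bar A.$$
Each $\zeta(\mathbf z)$ is standard normal, so $\mathbb E|\zeta(\mathbf z)-u\sigma(\mathbf z)|\le e^{-u^2/2}$. Hence
$$\mathbb E\Psi(U)\le2u\bar A+4e^{-u^2/2}.$$
Combining this with (12), and using $8\sqrt{2\pi}<20.1$ and $u>2$, we obtain
$$A\le41\Lambda u\bar A+81\Lambda e^{-u^2/2}=41\Lambda u\bar A+\eta.$$
This is the stated bound. ∎

## Appendix B: Proof of Proposition 2

Write $S=S^0+U$, where $S^0$ is fixed and $U$ is uniform on the group $\mathcal U$ of arrays with zero column sums. A character $\chi$ of $\mathcal U$ is an array with entries in the dual group of $Y$, written additively and taken modulo adding a constant to each column. Given a set of cells, $\chi$ is trivial on the members of $\mathcal U$ supported there exactly when it is constant on that set within each column.

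Fix a pointer vector $j$. Regard $\sigma$ as a function of $U$, with Fourier coefficients $\hat\sigma_j(\chi)$. Then $\sum_\chi|\hat\sigma_j(\chi)|^2\le1$.

Call $\chi$ *visible from $j$* if it is constant on the hidden cells of each column. Since $\sigma$ does not depend on hidden cells, $\hat\sigma_j(\chi)=0$ unless $\chi$ is visible from $j$.

Consider the subgroup of $\mathcal U$ supported on the hidden cells and row $t$. On the visible cells, its members make exactly those changes to the slice of sensor $t$ that fix the cell $(t,j)$. This holds because every column other than $j$ has a hidden cell that can absorb the change.

Thus $\mathsf E_t$ is averaging over this subgroup. It preserves a visible character if, in each column, the character is constant on the hidden cells together with row $t$. Otherwise it annihilates the character.

For visible $\chi$, let $d_j(\chi)$ be the number of $t$ for which $\mathsf E_t$ annihilates $\chi$. Put $d_j(\chi)=0$ for all other $\chi$. Writing $\mathbb E_j$ for expectation over the pointers given $\omega$, we have
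$$Q(I-\mathsf E)^M\sigma=\sum_\chi\mathbb E_j\big[(d_j(\chi)/s)^M\hat\sigma_j(\chi)\big]\,\chi(U).$$
By Parseval's identity and the Cauchy–Schwarz inequality, the mean square of this function is at most
$$\max_\chi\ \mathbb E_j\,(d_j(\chi)/s)^{2M}. \tag{13}$$
We bound this expectation for a fixed $\chi$, in two cases.

*Case 1: some column $i$ has no value that occurs in more than $s/2$ rows.* Visibility requires the hidden cells of this column to lie in one of its at most $s$ level sets. For a given level set, this forces $j_t=i_t$ for at least $s/2$ specified sensors. So $\chi$ is visible with probability at most $s2^{-s/2}$, which bounds the expectation in (13).

*Case 2: every column has a majority value.* Normalize these values to zero, and let $N$ be the set of nonzero rows. In each row of $N$, select one nonzero cell. If the nonzero cells of that row lie in more than one slice, select a second one from a different slice.

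Call $j$ *exceptional* if the column of some selected cell has no hidden zero entry. There are at most $2s$ selected cells, and each column has more than $s/2$ zeros. So $j$ is exceptional with probability at most $2s2^{-s/2}$.

Suppose that $j$ is not exceptional and that $\chi$ is visible from $j$. Then no selected cell is hidden, since its column would contain both a zero and a nonzero hidden entry. Hence each row $t\in N$ has all its nonzero cells in one slice, and $j_t$ points to that slice. This has probability at most $2^{-|N|}$.

In that event, $\chi$ vanishes on all hidden cells. So $\mathsf E_t$ preserves $\chi$ for every $t\notin N$, and $d_j(\chi)\le|N|$. Therefore
$$\mathbb E_j(d_j(\chi)/s)^{2M}\le2s2^{-s/2}+2^{-|N|}(|N|/s)^{2M}.$$
The last term is at most $(2M/s)^{2M}$, by the inequality $x\le2^x$ with $x=|N|/(2M)$. ∎

## Appendix C: Proof of Proposition 3

In the free model the sensors are independent. Let $\Pi_t$ be the identity minus the operator that averages over the marked slices of row $t$, with $\omega_t$ held fixed. These operators are commuting orthogonal projections. Write $\Pi_T=\prod_{t\in T}\Pi_t$ and $W=Q\varphi$.

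**Step 1: one sensor.** We claim that every mean-zero function $\psi$ of the message of sensor $t$ satisfies
$$\|q_t\psi\|_2^2\le\tfrac12\|\psi\|_2^2,\qquad\|\Pi_tq_t\psi\|_2^2\le\kappa\|\psi\|_2^2. \tag{14}$$

Let $k'\in\{2,k\}$ be the number of pointer values that the sensor uses. Let $\pi_p$ be the probability of pointer $p$ given the state. The joint law of these probabilities and the marks is invariant under permutations of $[k']$. In particular, the pointer is marginally uniform, and $\mathbb E\pi_p^2\le1/(2k')$.

Let $S_p$ denote slice $p$ of the row. On messages with pointer $p$, write $\psi=m_p+\psi_p(S_p)$, where $m_p$ is constant and $\psi_p$ has mean zero. Then
$$\sum_pm_p=0,\qquad\|\psi\|_2^2=\frac1{k'}\sum_p\big(m_p^2+\|\psi_p\|_2^2\big).$$
The slices are independent of each other and of the state. Hence
$$\|q_t\psi\|_2^2=\big(\mathbb E\pi_1^2-\mathbb E\pi_1\pi_2\big)\sum_pm_p^2+\mathbb E\pi_1^2\sum_p\|\psi_p\|_2^2\le\tfrac12\|\psi\|_2^2.$$

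Next,
$$\Pi_tq_t\psi=\sum_{p\text{ marked}}\pi_p\,\psi_p(S_p).$$
For a sensor in a group, $\mathbb E[\pi_p^2\mathbf 1\{p\text{ marked}\}]=\kappa/k'$. For a position sensor, this expectation is zero. This proves (14).

**Step 2: all sensors.** Take the orthogonal decomposition $\varphi=\sum_{J\subset[s]}\varphi_J$ of [22, Chapter 8]. Here $\varphi_J$ depends only on the messages in $J$ and has mean zero in each of them.

Each $q_t$ preserves constants and means. Each $\Pi_tq_t$ annihilates constants and has mean-zero range. So, for fixed $T$, the functions $\Pi_TQ\varphi_J$ are mutually orthogonal and vanish unless $T\subset J$. Since norms multiply under tensor products of Hilbert space operators, (14) gives
$$\|\Pi_TQ\varphi_J\|_2^2\le\kappa^{|T|}\,2^{|T|-|J|}\,\|\varphi_J\|_2^2.$$
Consequently,
$$\sum_{|T|=d}\|\Pi_TW\|_2^2\le(2\kappa)^d\sum_J\binom{|J|}d2^{-|J|}\|\varphi_J\|_2^2\le(2\kappa)^d\|\varphi\|_2^2. \tag{15}$$

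**Step 3: the alterations.** Let $\nabla_hW=W\circ\Theta_h-W$. For $B\subset\{0,\dots,r\}$, let $\nabla_B=\prod_{h\in B}\nabla_h$.

The map $\Theta_h$ preserves the measure and changes only the marked slices of group $h$. Hence $\|\nabla_h\|\le2$ and $\nabla_h=\nabla_h\Pi^{(h)}$, where
$$\Pi^{(h)}=I-\prod_{t\in T_h}(I-\Pi_t)\preceq\sum_{t\in T_h}\Pi_t.$$
Operators from different groups commute, because for fixed $\omega$ they act on different rows. It follows that
$$\|\nabla_BW\|_2^2\le4^{|B|}\sum_T\|\Pi_TW\|_2^2,$$
where $T$ ranges over the sets consisting of one sensor from each group in $B$. Each such $T$ determines $B$, so (15) yields
$$\sum_{|B|=d}\|\nabla_BW\|_2^2\le(8\kappa)^d\|\varphi\|_2^2.$$

Finally,
$$W(\mathbf x^a)-W(\mathbf x)=\sum_{\emptyset\ne B\subset\{h:\,a_h=1\}}\nabla_BW(\mathbf x).$$
By the Cauchy–Schwarz inequality, the expected maximum of its absolute value is at most
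$$\sum_{B\ne\emptyset}\|\nabla_BW\|_2\le\|\varphi\|_2\sum_{d=1}^{r+1}\binom{r+1}d^{1/2}(8\kappa)^{d/2}.$$
The bound $\binom{r+1}d\le(r+1)^d$ gives the result. ∎
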